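# On the Role of Multiple Outputs in the Implicit Bias of Deep Orthogonal Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear network with orthogonal hidden layers and a free last layer can forget its initialization. With one output, it approaches the minimum norm solution of an underdetermined system as the depth grows, provided the last layer starts shorter than that solution. We ask what happens when several outputs share the hidden layers. For orthonormal equations we determine the deep limit. The last layer moves to the nearest position from which the system can be solved, and the minimum norm solution is reached exactly under a matrix geometric mean inequality. For general equations, no bound on the size of the initialization suffices. We construct one system with two outputs on which almost every sufficiently small initialization misses the minimum norm solution by a fixed amount at all large depths. Rescaling the equations, or training the outputs separately, removes the error.

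## 1 Introduction

Overparameterized models can fit their data in many ways, and the training method chooses among them. Underdetermined linear systems are the simplest setting for studying this choice. There, a small initialization is the standard way to obtain a solution of nearly minimal norm.

Gruber and Avron [1] studied how this principle interacts with depth. To keep depth from amplifying an imperfect initialization, they considered networks $y=W_1\cdots W_hx$ with orthogonal $W_i$ and a free vector $x$. In their experiments these networks often found the minimum norm solution from a random start, and depth helped on average.

In this work we give such a network several right-hand sides. We solve $AY=B$ with
$$Y=W_1\cdots W_hX,\qquad W_i\in O(d),\quad X\in\mathbb R^{d\times m}.$$
The minimum norm problem separates over columns, but the columns now share their hidden layers. *Can sharing these layers change whether the minimum norm solution is found?*

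It can, in both directions. We first record the one-output case, where a conservation law determines the answer (Section 2). Next, we find the deep limit for any number of outputs when $AA^T=I$, and see that sharing can rescue an output that would fail alone (Section 3). We then prove our main result: for general $A$, sharing can cause an error that survives arbitrarily small initialization (Section 4). In particular, the limits of large depth and small initialization do not commute.

### 1.1 Related Work

The model is from [1]. The reduction of a product of orthogonal layers to a single one is due to Ablin [2]. With a free last layer, depth survives this reduction as a ratio of learning rates.

The closest results concern weight normalization. Wu et al. [3] found an exponential invariant showing that normalized least squares ends near the minimum norm solution when the initial scale is small enough. Vega et al. [4] characterize a general class of radial parametrizations as time-warped mirror flows, whose limits are Bregman projections onto the solution set. Our Corollary 2 is of the same kind, and we regard it as background. Corollary 8 shows that no such characterization extends to two outputs. Wei et al. [5] analyze a matrix form of weight normalization, but in a sensing problem with an identifiable target.

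The static projection in Section 3 is the Gaussian case of Wasserstein projection in the convex order, characterized by Alfonsi and Jourdain [6]. Our threshold is the near order of Dumitru and Franco [7]. Our contribution there is that training computes this projection.

The mechanism in Section 4 is a delayed loss of stability, which is classical for fast–slow systems [8]. Kaklamanos et al. [9] explain why crossing eigenvalues need care. We prove the facts about delay that we use.

## 2 Preliminaries

### 2.1 Notation

Throughout, $A\in\mathbb R^{n\times d}$ has rank $n$ and smallest singular value $\sigma_{\min}>0$, $B\in\mathbb R^{n\times m}$, and $d\ge n+m$. The minimum norm solution is $\Theta^\star=A^T(AA^T)^{-1}B$, and $S^\star=\Theta^{\star T}\Theta^\star$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the spectral norm.

We split $Y=\Theta+Z$, with the columns of $\Theta$ in $\operatorname{range}(A^T)$ and $AZ=0$, and set
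$$R=|AY-B|,\qquad L=\tfrac12R^2,\qquad G=A^T(AY-B),$$
$$S=Y^TY=X^TX,\qquad K=-G^TY,\qquad \Omega=GY^T-YG^T.$$
The *orbit* of $S$ is $\{Y:Y^TY=S\}$, and $f(S)$ is the minimum of $L$ on it. Subscripts $0$ and $\infty$ on matrices denote initial and final values. When the depth varies, $X_0$ and $Y_0$ stay fixed.

### 2.2 Training Orthogonal Networks using Gradient Flow

We train by Riemannian gradient flow, using the Frobenius metric on every layer. Put $\kappa=h/2$.

**Lemma 1.** *The flow satisfies*
$$\dot Y=-G-\kappa\Omega Y,\qquad \dot S=K+K^T,\qquad Z=Z_0M,\quad \dot M=-\kappa MK,\quad M_0=I,\tag{2.1}$$
$$\dot L=-|G|^2-\tfrac\kappa2|\Omega|^2,\qquad \dot R\le-\sigma_{\min}^2R,\qquad \int_t^\infty|G|\le R(t)/\sigma_{\min}.\tag{2.2}$$
*It converges to a solution $Y_\infty=\Theta^\star+Z_\infty$, and $S_\infty=S^\star+Z_\infty^TZ_\infty$.*

*Proof.* With $P_i=W_1\cdots W_{i-1}$, projecting the Euclidean gradient gives $\dot W_i=-\frac12P_i^T\Omega P_iW_i$. Hence $Q=W_1\cdots W_h$ satisfies $\dot Q=-\kappa\Omega Q$, while $\dot X=-Q^TG$. This gives the equations for $Y$, $S$ and $L$. Projecting onto $\ker A$ gives $\dot Z=-\kappa ZK$.

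Since $|G|\ge\sigma_{\min}R$, we have $\dot R\le-|G|^2/R\le-\sigma_{\min}|G|$. This proves the two bounds, and shows that $\dot X$ and $\dot Y$ are integrable. ∎

**Corollary 2.** *If $m=1$, then*
$$Z_\infty=Z_0\exp\Big(\tfrac h4\big(|X_0|^2-|\Theta^\star|^2-|Z_\infty|^2\big)\Big).$$

*Proof.* Here $K=\dot S/2$ is a scalar, so $M=e^{-\kappa(S-S_0)/2}$. ∎

Thus, with one output, the error is exponentially small in the depth whenever $|X_0|<|\Theta^\star|$. The limit also depends on the equations only through their solution set.

### 2.3 Optimizing the Hidden Layers

In a deep network the hidden layers move $Y$ quickly along its orbit. Call $Y$ *critical* if it has rank $m$ and $\Omega=0$. Equivalently, $G=-Y\Lambda$ for a symmetric matrix $\Lambda$, the *multiplier*. In that case
$$K=\Lambda S,\qquad Z\Lambda=0.$$

**Lemma 3.** *If $Y$ is critical and $Y+E$ lies on the same orbit, then*
$$2L(Y+E)-2L(Y)=|AE|^2+\operatorname{tr}(E\Lambda E^T).\tag{2.3}$$
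*If $\Lambda\succeq0$, then $Y$ minimizes $L$ on its orbit, and all minimizers have the same $\Theta$, $Z^TZ$ and $\Lambda$.*

*Proof.* Expand $L$ and use $G=-Y\Lambda$ and $Y^TE+E^TY=-E^TE$. When $\Lambda\succeq0$, equal losses force $AE=0$ and $E\Lambda=0$. ∎

The next lemma shows that the hidden layers find such a minimizer before the last layer has moved.

**Lemma 4.** *Suppose $\operatorname{rank}Z_0=m$. Then $L$ has a minimizer on the orbit of $S_0$ with $\Lambda\succeq0$, and for every $t>0$,*
$$\limsup_{h\to\infty}L(Y(t))\le f(S_0),\qquad \limsup_{h\to\infty}|X_\infty-X_0|\le\sqrt{2f(S_0)}/\sigma_{\min}.$$

*Proof.* Let $U'=-\Omega(U)U$ with $U(0)=Y_0$. This flow is induced by a gradient flow on $O(d)$. By Łojasiewicz's theorem [10], every gradient trajectory of a real analytic function on a compact analytic Riemannian manifold converges. So $U$ converges to a critical point.

The null component of $U$ is $Z_0M$ with $M'=-MK(U)$. It is bounded and $Z_0$ is injective, so $M$ is bounded. The limit $\Lambda S_0$ of $K(U)$ is similar to $S_0^{1/2}\Lambda S_0^{1/2}$. Suppose it has a negative eigenvalue. Diagonalize it, and split a row solution of $z'=-zK(U)$ into the parts $z_-,z_+$ belonging to negative and nonnegative eigenvalues. At large times,
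$$(|z_-|^2-|z_+|^2)'\ge c(|z_-|^2-|z_+|^2)$$
for some $c>0$. Some solution is then unbounded, a contradiction. Hence $\Lambda\succeq0$, and $L(U)\to f(S_0)$ by Lemma 3.

For fixed $\tau$, we have $Y(\tau/\kappa)\to U(\tau)$ and $X(\tau/\kappa)\to X_0$ as $h\to\infty$. Apply (2.2) from time $\tau/\kappa$ and let $\tau\to\infty$. ∎

## 3 The Role of Initialization for Orthonormal Equations

The last layers from which the system can be solved form the set
$$\mathcal C=\{X:AQX=B\text{ for some }Q\in O(d)\}=\{X:X^TX\succeq S^\star\}.$$
The equality holds because $d-n\ge m$ allows $Z^TZ$ to be any positive semidefinite matrix. This set is generally not convex, yet a deep network finds its nearest point.

**Theorem 5.** *Suppose $AA^T=I$ and $\operatorname{rank}Z_0=m$. There is a unique pair of symmetric matrices $T,\Delta$ with*
$$TS_0T=S^\star+\Delta,\qquad T\succeq I,\qquad\Delta\succeq0,\qquad\Delta(T-I)=0.\tag{3.1}$$
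*The matrix $X_0T$ is the unique nearest point of $\mathcal C$ to $X_0$. As $h\to\infty$,*
$$X_\infty\to X_0T,\qquad (Y_\infty-\Theta^\star)^T(Y_\infty-\Theta^\star)\to\Delta.$$

*Proof.* Take the minimizer $\Theta+Z$ from Lemma 4. Here $G=\Theta-\Theta^\star=-\Theta\Lambda$, so $T=I+\Lambda$ and $\Delta=Z^TZ$ satisfy (3.1). Conversely, a solution of (3.1) gives a critical point $\Theta^\star T^{-1}+Z$ on the orbit of $S_0$, with $Z^TZ=\Delta$ and multiplier $T-I\succeq0$. Uniqueness follows from Lemma 3.

Put $r=\sqrt{2f(S_0)}$. Then $X_0T\in\mathcal C$ and $|X_0T-X_0|=|G|=r$. If $AQX=B$ with $Q$ orthogonal, then
$$r\le|AQ(X_0-X)|\le|X_0-X|.$$
Equality requires $QX_0$ to be a minimizer on its orbit, and $Q(X_0-X)$ to have columns in $\operatorname{range}(A^T)$. Then $Q(X_0-X)=G(QX_0)=-QX_0\Lambda$, so $X=X_0T$.

Finally, $X_\infty\in\mathcal C$, and $\limsup|X_\infty-X_0|\le r$ by Lemma 4. Every accumulation point of $X_\infty$ is therefore $X_0T$. The last claim follows from Lemma 1. ∎

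**Corollary 6.** *Under the same assumptions, $Y_\infty\to\Theta^\star$ as $h\to\infty$ if and only if*
$$\big(S_0^{1/2}S^\star S_0^{1/2}\big)^{1/2}\succeq S_0.\tag{3.2}$$

*Proof.* The positive semidefinite solution of $TS_0T=S^\star$ is the geometric mean $S_0^{-1/2}(S_0^{1/2}S^\star S_0^{1/2})^{1/2}S_0^{-1/2}$. By uniqueness in (3.1), $\Delta=0$ exactly when this matrix is at least $I$. ∎

The condition $S_0\preceq S^\star$ implies (3.2), but it is not necessary. For example,
$$S_0=\begin{pmatrix}1&1\\1&2\end{pmatrix},\qquad S^\star=\begin{pmatrix}1&2\\2&8\end{pmatrix}$$
have $T=\operatorname{diag}(1,2)$, while $S^\star-S_0$ is indefinite. After rotating the outputs, one column starts longer than its minimum norm solution. By Corollary 2 that column would fail alone, but it succeeds in the shared network.

## 4 The Role of Initialization for General Equations

Corollaries 2 and 6 suggest that a small enough initialization should always succeed. This is false.

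**Theorem 7.** *There are a positive diagonal $H\in\mathbb R^{5\times5}$, a matrix $B\in\mathbb R^{5\times2}$, and constants $c,\varepsilon>0$ with the following property. For $A=[\,H^{1/2}\ \ 0\,]\in\mathbb R^{5\times7}$ we have $S^\star=I_2$, and*
$$\liminf_{h\to\infty}|Y_\infty-\Theta^\star|\ge c$$
*for Lebesgue almost every $Y_0$ with $|Y_0|<\varepsilon$.*

**Corollary 8.** *For this system:*

1. *At each fixed depth, $Y_\infty\to\Theta^\star$ as $Y_0\to0$. The two limits do not commute.*
2. *If $|Y_0|<1$, training the columns in separate networks gives an error exponentially small in $h$.*
3. *After dividing each equation by its row norm, $Y_\infty\to\Theta^\star$ as $h\to\infty$ for almost every $Y_0$ with $|Y_0|<1$.*

*Consequently, there is no regularizer, even one depending on depth and initialization, whose unique minimizer over the solution set is always $Y_\infty$.*

*Proof.* Lemma 1 gives $|Z_\infty|\le e^{O(h)}|Y_0|$ for bounded $Y_0$. Items 2 and 3 follow from Corollaries 2 and 6. Rescaling the equations preserves the solution set. ∎

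The proof of Theorem 7 occupies the rest of this section. A deep network first follows a flow inside the row space, while its null component shrinks like $e^{-\kappa a(t)}$. We arrange for the two outputs to be learned at different times, which keeps $a$ small. Their interaction then drives $a$ below zero, so the network must leave the row space. Finally, we show that the resulting error is not undone.

### 4.1 The Row-Space Flow

For small $\delta>0$ and $\nu\in[0,\frac12]$, put $\gamma_1=\delta^{-8}$, $\gamma_2=\frac32$, $\gamma_3=1$, and
$$C_1=\begin{pmatrix}1-\delta^2&0\\0&0\end{pmatrix},\quad C_2=\frac12\begin{pmatrix}\delta^2&\nu\delta\\ \nu\delta&1\end{pmatrix},\quad C_3=\frac12\begin{pmatrix}\delta^2&-\nu\delta\\-\nu\delta&1\end{pmatrix}.$$
Let $H=\operatorname{diag}(\gamma_1,\gamma_2,\gamma_2,\gamma_3,\gamma_3)$, and identify $\Theta$ and $G$ with their first five rows. Define $\Theta^\star$ by stacking the blocks $(\sqrt{1-\delta^2},0)$, $C_2^{1/2}$ and $C_3^{1/2}$, and let $B=H^{1/2}\Theta^\star$.

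We call the first row *heavy* and the other four *light*. Note that $S^\star=\sum C_i=I$. For $\nu>0$, the $C_i$ form a basis of the symmetric matrices. Write $D_i(\lambda)=(1+\lambda/\gamma_i)^{-1}$.

For $\Lambda\succ-I$, the equation $H(\Theta-\Theta^\star)=-\Theta\Lambda$ has a unique solution $\Theta(\Lambda)$. Its $i$th block is that of $\Theta^\star$ multiplied on the right by $D_i(\Lambda)$. Its Gram matrix is the gradient of
$$g(\Lambda)=-\sum_i\gamma_i^2\operatorname{tr}\big(C_i(\gamma_iI+\Lambda)^{-1}\big).$$
This function is negative and, since $C_3\succ0$, has negative definite Hessian and tends to $-\infty$ at the boundary of $\{\Lambda\succ-I\}$. So $g(\Lambda)-\operatorname{tr}(\Lambda S)$ has a unique maximizer for each $S\succ0$. Hence $\Lambda\mapsto\Theta(\Lambda)^T\Theta(\Lambda)$ is an analytic diffeomorphism onto the positive definite matrices. Denote its inverse by $\Lambda(S)$.

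By (2.3), $\Theta(\Lambda(S))$ is the unique minimizer of $L$ among points of the orbit with $Z=0$. We call it the *row minimizer* and denote its loss by $\varphi(S)$. The *row-space flow* is
$$\dot S=\Lambda S+S\Lambda,\qquad\Lambda=\Lambda(S).\tag{4.1}$$
Along it, $\Theta^T(\dot\Theta+G)$ is skew-symmetric, so $\dot L=-|G|^2$. The bounds in (2.2) therefore hold with $\sigma_{\min}=1$. Since $\Lambda\succ-I$, the matrix $S$ stays positive definite, and $S\to I$.

Let $k_1\le k_2$ be the eigenvalues of $K=\Lambda S$, and let $s_1\ge s_2$ be those of $S$. Define
$$a(t)=\int_0^tk_1,\qquad\Phi=s_1-2a.$$
In an orthonormal eigenbasis $(v,u)$ of $S$, write $\Lambda=\left(\begin{smallmatrix}\mu&\beta\\\beta&\lambda\end{smallmatrix}\right)$. Then $K$ is similar to the symmetric matrix with diagonal $\mu s_1,\lambda s_2$ and off-diagonal entry $b=\beta\sqrt{s_1s_2}$. In particular, $b^2=(\mu s_1-k_1)(\lambda s_2-k_1)$. Almost everywhere,
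$$\dot s_1=2\mu s_1\ge2k_1,\qquad \dot s_2=2\lambda s_2\ge2k_1,\qquad b^2\le\|K\|\,\dot\Phi.\tag{4.2}$$
Thus **$\Phi$ is nondecreasing**, with limit $1-2a(\infty)$.

We need three more facts. First, the orthogonal vectors $p=\Theta v$ and $q=\Theta u$ satisfy
$$\Theta^\star v=p+H^{-1}(\mu p+\beta q),\qquad\Theta^\star u=q+H^{-1}(\beta p+\lambda q).\tag{4.3}$$
Second, $\Lambda w=0$ implies $\Theta w=\Theta^\star w$. Hence
$$\Lambda\text{ singular}\ \Longrightarrow\ s_1\ge1.\tag{4.4}$$
Third, put $N=\sum C_i/\gamma_i$, which tends to $\operatorname{diag}(0,\frac56)$ as $\delta\to0$. Let $n_1<n_2$ be its eigenvalues. Near the solution, $S-I=-N\Lambda-\Lambda N+O(|\Lambda|^2)$. In the eigenbasis of $N$, (4.1) becomes
$$\dot S_{ij}=-\frac{2}{n_i+n_j}(S-I)_{ij}+O(|S-I|^2),\tag{4.5}$$
with constants depending on $\delta$.

**Lemma 9.** *As $S_0\to0$, solutions of (4.1) converge to a single trajectory, which we call the zero trajectory. The convergence of $S$ and $a$ is uniform on $[0,\infty]$, and the limits are continuous in $\nu$ in the same sense. Also, $\Lambda\succ0$ on an initial time interval independent of $\nu$ and of small $S_0$.*

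*Proof.* If $w$ is a unit eigenvector of $\Lambda$ with eigenvalue $l$, then $|\Theta w|\ge1/(1+\max(l,0))$. So small $S$ corresponds to small $\Gamma=\Lambda^{-1}\succ0$. We have $S=\Gamma F\Gamma$ and $K=F\Gamma$, where
$$F=\sum_i\gamma_i^2(I+\gamma_i\Gamma)^{-1}C_i(I+\gamma_i\Gamma)^{-1}$$
is analytic and positive definite near $\Gamma=0$. With $U=\dot\Gamma-I$, equation (4.1) reads
$$UF\Gamma+\Gamma FU=-\Gamma\dot F\Gamma.$$

Consider the linear map $E\mapsto U$ defined by $UF\Gamma+\Gamma FU=\Gamma E\Gamma$. It preserves the positive semidefinite order, because multiplying on both sides by $\Gamma^{-1/2}$ gives a Lyapunov equation with positive definite coefficient. It sends $F$ to $\Gamma/2$, so its norm is $O(|\Gamma|)$. Therefore $\dot\Gamma=I+O(|\Gamma|)$.

For fixed $F$, this map is smooth and homogeneous of degree one in $\Gamma\succ0$. So the vector field is Lipschitz near zero on the convex cone of matrices with condition number at most two. Every limit of solutions with $\Gamma_0\to0$ satisfies $\Gamma=tI+O(t^2)$, and is unique by Gronwall's inequality. The same argument allows $\nu$ to vary. Continuous dependence handles later times, and (2.2) controls the tails. ∎

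**Lemma 10.** *On the zero trajectory, $a(\infty)>0$ if $\nu=0$. For every $\nu$, if $a(\infty)\ge0$, then $a(t)>0$ for all $0<t<\infty$.*

*Proof.* For $\nu=0$ the trajectory is diagonal. Each diagonal entry of $\Lambda$ solves a scalar equation with equilibrium zero, so it stays positive.

Let $\nu>0$, and suppose $a(\infty)\ge0$ but $a$ is not positive throughout. Then $a$ has a nonpositive minimum at a finite time $t>0$. There $k_1=0$, so (4.4) gives $\Phi(t)\ge1\ge\Phi(\infty)$. Hence $s_1(t)=1$, and $\Phi$ is constant from then on. Also $s_2(t)<1$, since the equilibrium is not reached in finite time.

By (4.2), $\beta=0$ just after $t$, so $(v,u)$ is constant there. Now $s_1=\sum_iD_i(\mu)^2v^TC_iv$ and $\dot s_1=2\mu s_1$, which force $\mu\equiv0$. Meanwhile $\lambda>0$ varies. Thus $0=v^TSu=\sum_iD_i(\lambda)v^TC_iu$ for an interval of values of $\lambda$. This gives $v^TC_iu=0$ for all $i$, which is impossible for a basis. ∎

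### 4.2 Choosing the System

**Lemma 11.** *For all sufficiently small $\delta$, if the zero trajectory has $a(\infty)\ge0$, then $\nu<\frac12$. Moreover, in the eigenbasis of $N$, the quantity $x=1-S_{22}$ is then eventually positive, and*
$$S_{12}/x\to0,\qquad(S_{11}-1)/x\to0\qquad(t\to\infty).$$

*Proof.* Let $\delta\to0$, with any choice of $\nu=\nu(\delta)$ such that $a(\infty)\ge0$. By Lemma 10, $a\ge0$. In this proof $\lesssim$ hides constants independent of $\delta$.

**Step 1: the first output is learned while $a$ is small.** Let $L_*$ be the loss of the light rows at $\Theta=0$, and put $E=L-L_*$. While $\Lambda\succ0$, the light loss is at most $L_*$, so $-\dot E=|G|^2\ge2\gamma_1E$. Until the first time $t'$ at which $E=\delta^2$, this gives
$$|\Theta(t)|\le\int_0^t|G|\le\sqrt{2E(0)/\gamma_1}=\sqrt{1-\delta^2}.$$
By (4.4), $\Lambda$ does stay positive definite until $t'$. The exponential decay of $E$ gives $t'\le\delta^2$.

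After $t'$ we have $L\lesssim1$, so the heavy row is within $O(\delta^4)$ of its target. In particular, $y=|\Theta e_2|$ satisfies $y(t')\lesssim\delta^2$. Bounding the decrease of the light loss column by column gives
$$\int_{t'}^t|G|^2=L_*+\delta^2-L(t)\lesssim\delta^2+y(t).$$
Since $\dot y\le|G|$, Cauchy–Schwarz yields $y(t)\lesssim\delta^2+t$. On $J=[t',\delta^{3/2}]$ we therefore have
$$2a\le s_2\le y^2\lesssim\delta^3,\qquad\int_J|G|^2\lesssim\delta^{3/2}.$$

We claim that $s_1(t_0)=1+O(\delta^{5/2})$ for some $t_0\in J$. This is immediate if $s_1$ reaches $1$. Otherwise $\Lambda\succ0$ on $J$, and $2\int_J\mu s_1\le1-s_1(t')\lesssim\delta^2$. By Markov's inequality, there is $t_0\in J$ with $0<\mu\lesssim\delta^{1/2}$ and $|G|\lesssim1$.

At that time $|\beta|\lesssim1$, $|q|\lesssim\delta^{3/2}$ and $v=e_1+O(\delta^{3/2})$. The light part of $\Theta^\star v$ has norm $O(\delta)$. By (4.3), $p-\Theta^\star v$ has light part $O(\delta^{3/2})$ and heavy part $O(\delta^8)$. Since $s_1=|p|^2$, the claim follows.

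It follows that $\Phi(t_0)=1+O(\delta^{5/2})$. Since $\Phi(\infty)\le1$ and $\int_{t_0}^\infty\|K\|\lesssim1$, (4.2) gives
$$s_1\ge1-O(\delta^{5/2})\ \text{ on }[t_0,\infty),\qquad\int_{t_0}^\infty|b|\lesssim\delta^{5/4}.\tag{4.6}$$

**Step 2: the first output stays learned.** Call $t\ge t_0$ *good* if $|b|\le\delta^{9/8}$. The other times have measure $o(1)$. At a good time, (4.3) gives
$$(I+\mu H^{-1})p=\Theta^\star v-\beta H^{-1}q,\qquad|\beta q|=o(\delta).$$
Let $\tau$ be the norm of the light part of $\Theta^\star v$. We have $\tau\ge\delta$, because $C_2+C_3\succeq\delta^2I$. The right-hand side has squared norm $1+o(\tau^2)$, and its light part has norm at least $\tau/2$. If $\mu>0$, then
$$s_1\le1+o(\tau^2)-c\min(\mu,1)\tau^2$$
for an absolute $c>0$. By (4.6), $\mu\le o(1)$ uniformly over good times.

The other times contribute $o(1)$ to $\int|\mu|$, since $|\mu|\lesssim|G|$ and $\int_{t_0}^\infty|G|^2\lesssim1$. Using $\dot s_1=2\mu s_1$ and (4.6), we obtain, for every fixed $t_1$,
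$$s_1=1+o(1)\ \text{ on }[t_0,t_1],\qquad\int_{t_0}^{t_1}|\mu|=o(1).\tag{4.7}$$

**Step 3: the coupling must vanish.** Fix a small absolute constant $r>0$. By (2.2), before a time depending only on $r$, there is an interval on which $s_2$ passes from $1-2r$ to $1-r$ while staying between these values. There $S_{11}\ge1-o(1)$ because of the heavy row, so (4.7) gives $v=(\cos\chi,\sin\chi)$ with $\chi=o(1)$. Since
$$\dot\chi=\beta\,\frac{s_1+s_2}{s_1-s_2},$$
(4.6) shows that $\chi$ varies by $o(\delta)$ on this interval.

The bound on $\int|G|^2$ makes $s_2$ uniformly Hölder continuous. So for each $s\in\{1-2r,1-r\}$, the interval contains a good time with $s_2=s+o(1)$ and $\mu=o(1)$. At that time $\beta=o(\delta)$. Equation (4.3) forces $\lambda>0$, since otherwise $|q|\ge1-o(1)$. It then gives
$$s=\tfrac12\big(D_2(\lambda)^2+D_3(\lambda)^2\big)+o(1).$$
Thus $\lambda=\lambda(s)+o(1)$, where $0<\lambda(1-r)<\lambda(1-2r)\lesssim r$. By (4.3) again,
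$$0=p^Tq=\sum_iD_i(\mu)D_i(\lambda)\,v^TC_iu+o(\delta).$$
With $u=(-\sin\chi,\cos\chi)$, we have
$$v^TC_1u=-(1-\delta^2)\sin\chi\cos\chi,\qquad v^TC_{2,3}u=-\tfrac12v^TC_1u\pm\tfrac12\nu\delta\cos2\chi.$$
Solving for $\chi$ gives
$$\frac\chi\delta=\nu\,\frac{D_2(\lambda)-D_3(\lambda)}{2-D_2(\lambda)-D_3(\lambda)}+o(1)=\frac{\nu}{5+4\lambda(s)}+o(1).$$
The left side is the same, up to $o(1)$, for both values of $s$. Hence $\nu\to0$.

**Step 4: the final direction.** We use a log-convexity argument in the style of Agmon and Nirenberg [11]. Put $\rho=|G|^2/R^2$. At either time chosen in Step 3, $\Lambda=\lambda e_2e_2^T+o(1)$, so the heavy row of $G=-\Theta\Lambda$ is $o(1)$. Therefore $\rho\le\frac32+o(1)$ and $R\lesssim r$ there.

Differentiating $G=-\Theta\Lambda$ gives $H\dot\Theta+\dot\Theta\Lambda=-\Theta\dot\Lambda$. This is orthogonal to $\dot\Theta+G$, so
$$\langle\dot G,G\rangle=-|H^{1/2}\dot\Theta|^2-\langle\dot\Theta\Lambda,\dot\Theta+G\rangle.$$
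From $|G|^2=-\langle G,\dot\Theta\rangle$ we get $|G|\le|\dot\Theta|\le|H^{1/2}\dot\Theta|$ and $|G|^2\le R|H^{1/2}\dot\Theta|$. While $\|\Lambda\|\le\frac12$, it follows that
$$\langle\dot G,G\rangle\le-(1-2\|\Lambda\|)\rho|G|^2,\qquad\frac{d}{dt}\frac1\rho\ge-4\|\Lambda\|.$$
Now $\|\Lambda\|\le2|G|=2\sqrt\rho R$, and the remaining integral of $|G|$ is $O(r)$. For small $r$, a continuity argument gives $\rho\le\frac74$ at all later times.

In the eigenbasis of $N$, this implies
$$\frac47\le\frac1\rho=\frac{\operatorname{tr}(\Lambda N\Lambda)}{|\Lambda|^2}+O(r)\le\frac{n_1+n_2}2+n_2\frac{\Lambda_{22}^2}{|\Lambda|^2}+O(r).$$
Since $(n_1+n_2)/2\to\frac5{12}<\frac47$ and $\Lambda_{22}$ starts positive, $\Lambda_{22}\gtrsim|\Lambda|$ from then on. Hence $x\gtrsim|S-I|$ eventually. In (4.5), $x$ has strictly the slowest decay rate. So each of the two bounded ratios in the statement solves a stable scalar linear equation with forcing $O(x)$, and tends to zero. ∎

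We now fix $\delta$ as in Lemma 11, and use the eigenbasis of $N$ from here on. Constants may depend on $\delta$, but are uniform in $\nu$. Define
$$\mathcal K=\{S:\ 0<x<x_0,\ |S_{12}|<\theta x,\ |S_{11}-1|<\theta x\},\qquad x=1-S_{22}.$$
Here $\theta$ is sufficiently small in terms of $\delta$, and $x_0$ is sufficiently small in terms of $\theta$ and $\delta$, as required in Section 4.4.

Let $\nu_*$ be the largest $\nu$ with $a(\infty)\ge0$. By Lemmas 9–11, $0<\nu_*<\frac12$. At $\nu_*$, the function $a$ is positive at finite positive times, and $S(t_*)\in\mathcal K$ for some $t_*$. We fix $\nu$ slightly above $\nu_*$. By Lemma 9, the zero trajectory then satisfies
$$a>0\text{ on }(0,t_*],\qquad S(t_*)\in\mathcal K,\qquad a(\infty)<0.\tag{4.8}$$
The first two properties also hold for (4.1) from every sufficiently small $S_0\succ0$. This is the system of Theorem 7.

**Lemma 12.** *For almost every $S_0$, the solution of (4.1) has $k_1<k_2$ at all times.*

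*Proof.* Away from equilibrium, $k_1=k_2$ means that $\Lambda S$ is a nonzero scalar matrix. Then $\Lambda$ and $S$ have a common eigenbasis $(v,u)$, and the eigenvalues $\mu,\lambda$ of $\Lambda$ have the same sign. With $C(\mu,\lambda)=\sum D_i(\mu)D_i(\lambda)C_i$, we obtain
$$v^TC(\mu,\lambda)u=0,\qquad \mu\,v^TC(\mu,\mu)v=\lambda\,u^TC(\lambda,\lambda)u.$$
The matrix $C(\mu,\lambda)$ is scalar only if $(1+\mu\xi)(1+\lambda\xi)$ takes equal values at the three points $\xi=1/\gamma_i$. This forces $\mu=\lambda=0$.

On each of the regions $\mu,\lambda\ge0$ and $-1<\mu,\lambda\le0$, with the origin removed, the first equation therefore determines $(v,u)$ analytically, up to order and signs. The second equation fails when $\mu=0$, so it does not hold identically on any branch. The exceptional matrices thus lie on countably many smooth curves and points. The trajectories meeting them form a null set in the three-dimensional space of matrices $S$. ∎

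Call $Y_0$ *generic* if $\operatorname{rank}Z_0=2$ and Lemma 12 applies to $S_0$. Almost every $Y_0$ is generic, since $Y\mapsto Y^TY$ is a submersion at full rank.

### 4.3 Following the Row-Space Flow

Consider solutions $Y_j$ of (2.1) with $\kappa_j\to\infty$ and bounded initial values. Assume that the smallest singular value of $Z_j(0)$ is $e^{-o(\kappa_j)}$. By the Arzelà–Ascoli and Helly theorems, along a subsequence,
$$S_j\to S,\qquad-\kappa_j^{-1}\log\|M_j\|\to\alpha,\qquad L(Y_j)\to\ell.$$
The first two limits are Lipschitz and locally uniform. The third is pointwise and nonincreasing. By (2.2), also $S_j(\infty)\to S(\infty)$.

A *state at time $t$* is an accumulation point of $Y_j(t_j)$ for some $t_j\to t$. It lies on the orbit of $S(t)$, and its loss lies in $[\ell(t+),\ell(t-)]$. A limit of states is a state. Since $Z_j=Z_j(0)M_j$ is bounded,
$$\alpha\ge0,\qquad\text{and }\alpha(t)=0\text{ if some state at time }t\text{ has }Z\ne0.\tag{4.9}$$

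Call an interior time *regular* if $\ell$ is continuous there. All but countably many times are regular. Every state at a regular time has $\Omega=0$. Otherwise $|\Omega|$ would be bounded below for a time of order $1/\kappa_j$, and (2.2) would make $\ell$ jump. We only use times where $S\succ0$, so these states are critical.

**Lemma 13.** *Let $F$ be $f$ or $\varphi$, and suppose $\ell(s+)\le F(S(s))$. Suppose that near each critical state at time $s$ with loss $F(S(s))$, all critical states $Y$ at nearby times satisfy $L(Y)\le F(Y^TY)$. Then $\ell\le F(S)$ on some interval $(s,s+\eta)$.*

*Proof.* Otherwise, by monotonicity of $\ell$, there are regular times $t_i\downarrow s$ with $\ell(t_i)>F(S(t_i))$. States at these times accumulate at a critical state with loss $F(S(s))$, a contradiction. ∎

**Lemma 14.** *Consider $\dot z=-\kappa_jzK_j$ for row vectors $z\in\mathbb R^2$ on $[s,t]$, with $K_j$ uniformly bounded. Suppose that:*

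*(a) for almost every $r$, $K_j(r_j)\to K(r)$ whenever $r_j\to r$;*

*(b) in some smoothly varying basis, $(K_j)_{22}-(K_j)_{11}-|(K_j)_{12}|-|(K_j)_{21}|\ge c>0$ for large $j$.*

*Then nonzero solutions starting in the cone $|z_2|\le|z_1|$ satisfy*
$$-\kappa_j^{-1}\log\big(|z(t)|/|z(s)|\big)\to\int_s^tk_1.$$
*The norm of the solution operator has the same exponent. If (a) holds at $t$, the direction of $z(t)$ tends to the left $k_1$-eigendirection of $K(t)$.*

*Proof.* In the given basis, $w=z_2/z_1$ satisfies
$$\dot w=-\kappa_j\big((K_j)_{12}+((K_j)_{22}-(K_j)_{11})w-(K_j)_{21}w^2\big)+O(1).$$
By (b), the interval $[-1,1]$ is invariant. At a time satisfying (a), the limiting quadratic has exactly one zero there. That zero is an eigendirection, and the positive derivative of the quadratic at it is the other eigenvalue minus its own. So it belongs to $k_1$.

Near such a time, $w$ enters any fixed neighborhood of this zero within time $O(1/\kappa_j)$ and stays there. Thus $zK_jz^T/|z|^2\to k_1$ almost everywhere, and dominated convergence applies. The cone contains a fixed basis, which gives the statement about the operator norm. ∎

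**Lemma 15.** *Fix a sufficiently small generic $Y_0$, and let $\hat S,\hat a$ belong to the row-space flow from $S_0$. As $h\to\infty$,*
$$Y(t_*)\to\Theta(\Lambda(\hat S(t_*))),\qquad-\kappa^{-1}\log\|M(t_*)\|\to\hat a(t_*).$$
*There are unit row vectors $\xi_h$ such that $\xi_hM(t_*)$ has the same exponent, and its direction tends to the left $k_1$-eigendirection at $t_*$.*

*Proof.* Take any subsequential limit as above. We show by continuation that $S=\hat S$, that $\alpha=\hat a$, and that the row minimizer is the only state at each time in $(0,t_*]$. Suppose this holds on $(0,s)$, where $0\le s\le t_*$. Then $\ell(s+)\le\varphi(S(s))$; for $s=0$ this is Lemma 4.

If $s=0$, then $\Lambda(S)\succ0$ near $S_0$, so the row minimizer is the unique minimizer on the whole orbit. Nearby critical points have $\Lambda\succ0$, hence $Z=0$. If $s>0$, then $\alpha(s)>0$ by (4.8), so all states at nearby times have $Z=0$ by (4.9).

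In both cases $\ell\ge\varphi(S)$ near $s$, and a state with loss $\varphi(S)$ is the row minimizer. Critical states near it have $Z=0$ and $\Lambda\succ-I$, so they are row minimizers too. Lemma 13 now gives $\ell=\varphi(S)$ on $(0,s+\eta)$. The state is therefore unique there, and $S$ solves (4.1).

By genericity, Lemma 14 applies on compact subintervals, using the eigenbasis of $K$. Omitting an initial interval of length $s'$ changes all exponents by $O(s')$. Letting $s'\to0$ gives $\alpha=\hat a$, and a diagonal choice gives the vectors $\xi_h$. ∎

### 4.4 Leaving the Row Space

Call a critical point a *lifted minimizer* if $Z\ne0$ and $\Lambda\succeq0$. Its loss is $f(S)<\varphi(S)$, by Lemma 3. Since $m=2$ and $Z\Lambda=0$, we have the following dichotomy.

> (∗) If a critical point has $\Lambda\succ-I$ and $\Lambda$ has a positive eigenvalue, then it and all nearby critical points are row minimizers or lifted minimizers.

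The next lemma says that late in training, only a negligible null component can still be removed.

**Lemma 16.** *Consider a limit as in Section 4.3 with $S(\infty)=I$. If a state at a regular time is a lifted minimizer with sufficiently small $R$, then $|Z|^2\lesssim R^3$.*

*Proof.* A lifted state has $\Lambda\ne0$, since otherwise the loss vanishes and $S$ stays equal to $I+Z^TZ$. Thus $\Lambda=\lambda uu^T$ and $Z^TZ=\zeta ww^T$, where $(w,u)$ is now an orthonormal eigenbasis of $\Lambda$, $\zeta=|Z|^2$, and $0<\lambda\lesssim R$.

Nearby critical points are lifted minimizers. By Lemma 13 with $F=f$, the equality $\ell=f(S)$ persists as long as $\zeta>0$. On this maximal interval, $\Lambda$ and $\zeta$ are continuous by Lemma 3, and $\dot S=\Lambda S+S\Lambda$. At its end, finite or infinite, $\zeta\to0$, because $S(\infty)=I$.

Write $n_{uw}=u^TNw$, and similarly for the other entries. From $\Theta=\Theta(\Lambda)$ we get
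$$w^TSw=1+\zeta,\qquad w^TSu=-\lambda n_{uw}+O(\lambda^2),\qquad u^TSu=1-2\lambda n_{uu}+O(\lambda^2),$$
where each remainder is $\lambda^2$ times a smooth function of $(u,\lambda)$. Put $\dot u=\omega w$ and $y=\lambda\omega$. Differentiating these identities and substituting $\dot S=\Lambda S+S\Lambda$ gives
$$\begin{pmatrix}n_{uu}&n_{uw}\\n_{uw}&\operatorname{tr}N+\zeta/\lambda\end{pmatrix}\begin{pmatrix}\dot\lambda\\y\end{pmatrix}=\begin{pmatrix}-\lambda\\0\end{pmatrix}+O\big(\lambda(\lambda+|\dot\lambda|+|y|)\big),$$
$$\dot\zeta=2y\,(n_{uw}+O(\lambda)).$$
The matrix on the left is at least $n_1I$. This also shows that $(u,\lambda,\zeta)$ are smooth local coordinates for $S$, which justifies the differentiation.

Solving gives $\dot\lambda,y=O(\lambda)$, and then $y=\lambda(n_{uw}+O(\lambda))/D$, where $D\ge n_1^2$ is the determinant. Therefore
$$\dot\zeta=\frac{2\lambda}{D}\big(n_{uw}+O(\lambda)\big)\big(n_{uw}+O(\lambda)\big)\ge-O(\lambda^3).$$
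Integrate to the end of the interval, using $\lambda\lesssim R$ and the exponential decay of $R$. ∎

*Proof of Theorem 7.* Suppose no $c,\varepsilon$ work. Then there are generic initial values $Y_j(0)\to0$ for which $\liminf_h|Z_\infty|<1/j$. For each $j$, choose a sufficiently large depth at which the error is below $1/j$. By Lemmas 9 and 15, we obtain a limit as in Section 4.3 with these properties:

- $S(\infty)=I$.
- $Y_j(t_*)$ tends to the row minimizer on the zero trajectory, and $\alpha(t_*)=a(t_*)$.
- There are unit vectors $\xi_j$ such that $\xi_jM_j(t_*)$ has exponent $a(t_*)$ and tends in direction to the left $k_1$-eigendirection.

We consider only times $t\ge t_*$.

First, take any $S\in\mathcal K$. Then $\Lambda(S)=\frac{x}{2n_2}(e_2e_2^T+O(\theta))$. Let $Y$ lie on the orbit of $S$ with $L(Y)\le\varphi(S)$, and put $E=\Theta-\Theta(\Lambda(S))$. Comparing traces of Gram matrices gives $|Z|^2\lesssim|E|$. Applying (2.3) at the row minimizer gives
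$$|E|^2\lesssim\theta x\,(|E|^2+|Z|^2).$$
Hence $|E|\lesssim\theta x$, and
$$K(Y)=\frac{x}{2n_2}\big(e_2e_2^T+O(\theta)\big).\tag{4.10}$$
If $Y$ is critical, then (∗) applies to it for small $\theta$. By Lemma 13, $\ell\le\varphi(S)$ therefore persists while $S\in\mathcal K$, and (4.10) holds for every state.

At a regular time, the states have equal loss. They are thus either the row minimizer or lifted minimizers, and they share one multiplier $\Lambda$. Lemma 16 gives $|Z|^2\lesssim x^3$, so
$$\Lambda=\Lambda(S-Z^TZ)=\Lambda(S)+O(x^3).$$
Thus $\dot S=\Lambda S+S\Lambda$ satisfies (4.5) almost everywhere. In that equation $x$ decreases, stays positive, and has strictly the slowest rate. For $x_0$ small relative to $\theta$, the ratios $|S_{12}|/x$ and $|S_{11}-1|/x$ decrease whenever they are near $\theta$. So $S$ never leaves $\mathcal K$.

By (4.10), Lemma 14 applies on every $[t_*,t]$ in the fixed eigenbasis of $N$, and $\xi_jM_j(t_*)$ lies in its cone for large $j$. These vectors bound $\|M_j(t)\|$ from below, and the solution operator bounds it from above. We conclude that
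$$\alpha(t)=a(t_*)+\int_{t_*}^tk_1.$$
As in (4.2), $s_1-2\alpha$ is nondecreasing. Since $s_1\to1$ and $\alpha\ge0$, it is at most $1$ at all times.

At a time with a lifted state, however, $\alpha=0$ by (4.9), while $s_1\ge1+|Z|^2>1$. So there are no lifted states. The limit therefore follows the zero trajectory forever, and
$$\alpha(\infty)=a(\infty)<0$$
by (4.8). This contradicts (4.9). ∎

## 5 Conclusions

Shared orthogonal layers make the columns of a linear system interact, although the minimum norm problem does not. For orthonormal equations, the interaction is described exactly by a projection of the last layer. For general equations, two outputs already allow an error that persists under arbitrarily small initialization and depends on how the equations are scaled. Orthonormalizing the equations before training prevents this failure for generic initializations satisfying (3.2).

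Our results concern gradient flow, and we make no claim about finite step sizes. The constant in Theorem 7 comes from a compactness argument and is not explicit. It remains open how large this error can be, and how well conditioned $A$ must be to rule it out.
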